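\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\oigap}{\mathrm{OIGap}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Grad}{\mathsf{Grad}}
\newcommand{\Rot}{\mathsf{Rot}}
\newcommand{\Feat}{\mathsf{Feat}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tchi}{\widetilde{\chi}}
\newcommand{\tO}{\widetilde{O}}

\begin{document}

\title{Polynomials or Gradients:\\ A Dichotomy for Efficient Online Outcome Indistinguishability}
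\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We ask which tests an online generative model can be made to pass in polynomial time. Fix any Lipschitz test that examines finitely many statistics of the features, the model and the outcome, and require a model over $d$ outcomes to pass it for every choice of those statistics. Ignoring computation, error $\tO(\sqrt{dT})$ is always attainable in $T$ rounds. Assuming that noisy $k$-XOR is hard, we prove that efficient algorithms exist in exactly two cases. Either the test is a polynomial, and Defensive Generation applies, or it is a gradient field that ignores the features, and a moving average suffices. For every other test, no polynomial-time learner reaches average error $d^{-\alpha}$, for any $\alpha>0$. In particular, the two tractable guarantees cannot be obtained together. We also prove an unconditional form of this incompatibility. In a Euclidean ball of polylogarithmic dimension, smooth gradient tests and a single linear test each admit error $\tO(\sqrt T)$, but together they force error $\Omega(T/\log T)$, which is the rate of full calibration.
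\end{abstract}

\section{Introduction}

Outcome indistinguishability (OI) judges a probabilistic model by the tests it survives \cite{oi}. The guarantee is only as strong as the class of tests, so one would like that class to be large. Statistically, large classes are cheap. Even on adversarial data, a learner can pass $N$ bounded tests with error $O(\sqrt{T\log N})$ \cite{noarov,fpb}. The obstacle is the running time, which grows with $N$.

Farina and Perdomo \cite{fp} removed this obstacle for tests in a reproducing kernel Hilbert space (RKHS), using an algorithm they call Defensive Generation. They later extended the method to any class with an efficient online learner \cite{fpb}. These are sufficient conditions, and they leave open how far efficient generation can go.

Hardness of learning does not settle this question. An OI test reads the learner's own model, so the learner chooses the points at which the test is evaluated and may avoid the difficult ones. Indeed, some very rich classes of tests can be passed without learning anything about them.

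In this paper, we answer the question for Lipschitz tests that may be applied to any bounded statistics of the data. Under a standard hardness assumption there are two tractable families, polynomials and gradient fields. Every other test is intractable, and so is the union of the two families. Thus a test that looks at the features can be passed efficiently only if Defensive Generation with a polynomial kernel already passes it.

We state the results in Section~\ref{sec:contributions}, illustrate them in Section~\ref{sec:examples}, and outline the proofs in Section~\ref{sec:overview}.

\subsection{Overview of Contributions}\label{sec:contributions}

Let $\Delta^d$ be the probability simplex in $\R^d$. In round $t$, Nature reveals features $x_t\in\Delta^d$, such as a histogram of the context or the prediction of a base model. The Learner outputs a possibly random model $p_t\in\Delta^d$. Nature then reveals an outcome $y_t\in[d]$.

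\begin{definition}
A \emph{template} is a Lipschitz map $g:\cU\times\cQ\to\R^m$, where $\cU\subset\R^{m'}$ and $\cQ\subset\R^m$ are compact convex sets with nonempty interior. Its distinguishers are the functions
\[
f(x,p,y)=g(Ux,Sp)^\top Se_y,
\]
where $U$ is any matrix with $d$ columns in $\cU$ and $S$ is any matrix with $d$ columns in $\cQ$. We write
\[
\oigap_T(g)=\sup_{U,S}\bigg|\sum_{t=1}^T\E\big[g(Ux_t,Sp_t)^\top S(e_{y_t}-p_t)\big]\bigg|,
\]
with the expectation taken over the Learner's randomness.
\end{definition}

The sum compares $f$ on the real outcomes with $f$ on outcomes drawn from $p_t$. These distinguishers have the form used in \cite{fp}, with outcome statistic $s(y)=Se_y$, except that the statistic is not announced in advance. The template is fixed as $d$ grows, and hidden constants may depend on it.

Every Lipschitz distinguisher $f$ on a fixed alphabet $\{0,\dots,m\}$ gives a template. Take $\cU$ and $\cQ$ to be simplices and set $g_j=f(\cdot,\cdot,j)-f(\cdot,\cdot,0)$. The matrices $U$ and $S$ are then channels, and we are asking to pass $f$ on every randomized attribute of the data.

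Call $g$ a \emph{gradient} if $g(u,q)=\nabla G(q)$ for some function $G$ of $q$ alone. Our lower bound uses the following assumption. For a key $W=(w_1,\dots,w_k)$ with $w_r:[n]\to\{\pm1\}$, and for $a\in[n]^k$, let $\chi_W(a)=\prod_r w_r(a_r)$. A \emph{planted sample} is a pair $(a,\chi_W(a)\xi)$, where $a$ is uniform and $\xi$ is an independent sign with mean $1/2$.

\begin{assumption}[Noisy $k$-XOR]\label{ass:xor}
For every $c$ there is a $k$ with the following property. Every polynomial-size circuit family, for all large $n$, has advantage less than $1/2$ in distinguishing $n^c$ planted samples with a common uniform key from $n^c$ uniform elements of $[n]^k\times\{\pm1\}$.
\end{assumption}

This is a weak form of the sparse learning-parity-with-noise assumption \cite{feige,alekhnovich,abw}. Known polynomial-time algorithms need about $n^{k/2}$ samples, and sum-of-squares lower bounds support this threshold \cite{kmow}.

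\begin{theorem}[Dichotomy]\label{thm:main}
Let $g$ be a template.
\begin{enumerate}
\item Without limits on computation, the Learner can guarantee $\oigap_T(g)=O(\sqrt{dT\log T})$.
\item If $g$ is a polynomial or a gradient, the Learner can guarantee $\oigap_T(g)\le\poly(d)\sqrt T$ in time $\poly(d,T)$.
\item Otherwise, under Assumption~\ref{ass:xor}, the following holds for every $\alpha>0$. No Learner that runs for $T=T(d)$ rounds in total time $\poly(d)$ guarantees $\oigap_T(g)\le d^{-\alpha}T$ for all large $d$, even on sequences fixed in advance.
\end{enumerate}
\end{theorem}

Parts 1 and 2 follow from known algorithms, and our contribution is part 3. It rules out every bound of the form $\poly(d)\,T^{1-\Omega(1)}$ in time $\poly(d,T)$. When $g$ ignores the features, the hard instances have no features either.

The theorem also applies to collections of templates. Passing $g_1$ and $g_2$ implies passing their direct sum, which is a template on the product domain. Hence \emph{a finite collection is tractable if and only if all its members are polynomials or all its members are gradients}. The classification concerns classes closed under changing the statistics. It does not cover a class such as the unit ball of a fixed Gaussian RKHS, which lacks this closure.

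Our second result shows that the two families conflict even without a hardness assumption, once gradient tests may depend on all coordinates of the forecast. Here forecasts $p_t$ and outcomes $y_t$ lie in the unit Euclidean ball of $\R^d$. The gap of a vector field $h$ is $|\sum_t\E\,h(p_t)^\top(y_t-p_t)|$.

\begin{theorem}[Incompatibility]\label{thm:incompatible}
Let $T\ge2$ and $d\ge C\log^5T$, for an absolute constant $C$. There is a skew-symmetric matrix $J$ with $\|J\|_{\mathrm{op}}\le1$ such that the following holds. For every Learner there are an outcome sequence and a convex, $1$-Lipschitz, $O(\log T)$-smooth function $G$ for which one of the fields $p\mapsto Jp$ and $\nabla G$ has gap $\Omega(T/\log T)$.
\end{theorem}

The field $Jp$ alone admits gap $O(\sqrt T)$ \cite{fp}, and all these gradients together admit gap $O(\sqrt{T\log T})$ (Section~\ref{sec:easy}). The lower bound is optimal up to a constant factor, because full calibration in the ball takes $e^{O(1/\eps)}$ rounds \cite{tang} and controls every field of norm at most one.

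\subsection{Example Applications}\label{sec:examples}

\paragraph{Calibrating Every Attribute of the Next Token.}
Suppose that the predicted mean of every bounded attribute of a token should be smoothly calibrated \cite{kakadefoster}. This is the case $m=1$ and $g=\varphi(q)$, with $\varphi$ Lipschitz. Every such function is a derivative, so the requirement is tractable. Linear calibration \cite{lowdegree} asks that the error on each attribute be uncorrelated with the prediction for each other attribute. This is the polynomial template $(0,q_1)$, which is also tractable. By Theorem~\ref{thm:main}, no efficient Learner has both properties at a polynomial rate, even if only $\varphi=\tanh$ is used.

\paragraph{Conditioning on Another Attribute or on the Context.}
The template $(0,\varphi(q_1))$ checks one attribute on rounds selected by the prediction for another. Tests of this kind appear in projected smooth calibration and sigmoid calibration \cite{ghr}. The template $u\,\varphi(q)$ instead weights a calibration test by a linear feature. Each is tractable exactly when $\varphi$ is a polynomial.

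\paragraph{Regret Minimization.}
Two strong regret notions are efficiently achievable in online convex optimization. Linear swap regret compares the learner with all linear self-maps of its action set \cite{linearswap}. Proximal regret compares it with all proximal maps, including projections onto convex subsets \cite{proximal}. No algorithm, efficient or not, achieves both at a rate $\poly(d)\,T^{1-\Omega(1)}$.

\begin{corollary}\label{cor:regret}
In the setting of Theorem~\ref{thm:incompatible}, with losses $\frac12\|p-y_t\|^2$, every learner has expected regret $\Omega(T/\log^2T)$ on some sequence against either a rotation or a projection onto a convex set.
\end{corollary}

\subsection{Related Work}

Defensive forecasting is due to Vovk, Takemura and Shafer \cite{vovk}, and we use its efficient high-dimensional form from \cite{fp}. The idea behind the gradient case is also known. Mannor, Shamma and Arslan \cite{msa} studied the calibration of moving averages. Ahunbay \cite{ahunbay} and Cai et al.\ \cite{proximal} showed that gradient descent controls gradient-type deviations.

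Gopalan, Hu and Rothblum \cite{ghr} related the \emph{auditing} of a given multiclass predictor to agnostic learning. They derived hardness from random XOR formulas, building on Daniely \cite{daniely}. Our arguments for tests with features are in that spirit. Auditing bounds do not cover a Learner that chooses its own forecasts without features. Hazan and Kakade \cite{hazankakade} proved PPAD-hardness for weak calibration, a far larger class of tests than a template provides. Fortnow and Vohra \cite{fortnowvohra} built particular tests of the whole transcript that are hard to pass.

Lower bounds for full calibration in high dimensions appear in \cite{peng,fgms,tang}. Like several of these, our constructions vary the outcomes on many time scales. Nearly orthogonal vectors were used to reduce the dimension of a swap regret lower bound in \cite{efg}. The rate in Theorem~\ref{thm:incompatible} is known for full calibration \cite{tang}; our point is that two individually easy classes already force it. Our labeled tree follows the pattern of the Goldreich--Goldwasser--Micali construction \cite{ggm}. Extracting monomials from a non-polynomial function is an idea from universal approximation \cite{leshno}.

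\section{Technical Overview}\label{sec:overview}

A moving average moves its forecast a small step in the direction $e_{y_t}-p_t$. Up to scaling, its gap is therefore close to the line integral of the test along the path of forecasts. For a gradient, this integral telescopes. A rotation instead detects that the average lags behind the data.

The lower bound has two steps. The first is analytic. By shrinking and shifting the statistics, we can take finite differences of a template and isolate terms of its Taylor expansion. A featureless template that is not a polynomial yields the gradients of monomials of every degree. One that is not a gradient yields a rotation. This reduces all templates to three basic cases.

The second step shows that these cases are hard. With features, Nature can present XOR samples directly. Without features, Nature must force the Learner to write the samples into its own forecasts.

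To do so, Nature traverses a tree from left to right and displays the labels on the current path. The label of a child consists of noisy XORs of the label of its parent. Suppose the forecast contains the parent's label, and consider where it puts mass among the children. A rotation test gains from mass on past children and loses from mass on future ones. A gradient test that holds the keys can read the parent's label from the forecast. It then knows something about the future labels that the Learner does not, and so it gains from mass on future children.

Together, the two tests force the forecast onto the current child, and the argument repeats one level down. Each leaf is visited only once, so its label cannot be predicted and some test must succeed. We lose only a logarithmic factor per level, whatever the branching factor. This lets the number of rounds be an arbitrarily large power of the inverse error.

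\section{The Tractable Cases}\label{sec:easy}

\begin{proof}[Proof of Theorem~\ref{thm:main}, parts 1 and 2]
Rounding the columns of $U$ and $S$ to $1/T$-nets of $\cU$ and $\cQ$ changes each distinguisher by $O(1/T)$. This leaves $N=T^{O(d)}$ distinguishers. The reduction of \cite{fpb}, run with exponential weights, passes any $N$ bounded distinguishers with gap $O(\sqrt{T\log N})$. This proves part 1.

Next let $g$ be a polynomial of degree $r$. For a kernel bounded by $\kappa$, Defensive Generation runs in polynomial time and gives each $f$ gap at most $O(\sqrt{\kappa T})\sum_{j\le d}\|f(\cdot,\cdot,j)\|$, where the norm is that of the RKHS \cite[Corollary 1]{fp}. Use the kernel $(1+x^\top x'+p^\top p')^r\le3^r$. Each $f(\cdot,\cdot,j)$ has $O(d^r)$ coefficients of size $O(1)$, so its norm is $O(d^{r/2})$. The gap is $O(d^{1+r/2}\sqrt T)$.

Finally, let $g=\nabla G$ be $\beta$-Lipschitz. Start anywhere and set $p_{t+1}=p_t+\eta(e_{y_t}-p_t)$. With $q_t=Sp_t$,
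\[
G(q_{t+1})-G(q_t)=\eta\,\nabla G(q_t)^\top S(e_{y_t}-p_t)+O(\beta\eta^2).
\]
Summing over $t$ bounds the gap by $O(1/\eta+\beta\eta T)$ for all $S$ at once. Take $\eta=T^{-1/2}$.
\end{proof}

The last calculation also applies in the unit ball. For $\beta\ge1$, the step $\eta=(\beta T)^{-1/2}$ gives gap $O(\sqrt{\beta T})$ for the gradients of all $1$-Lipschitz, $\beta$-smooth functions.

\section{Reducing to Three Basic Cases}\label{sec:reduction}

A \emph{pullback} of $g$ is a template $(u,q)\mapsto L^\top g(Vu+u_0,Lq+q_0)$, where the two affine maps send its domain into $\cU$ and $\cQ$. Since $x$ and $p$ sum to one, its distinguisher with matrices $(U,S)$ has the same gap as the distinguisher of $g$ with matrices $(VU+u_0\mathbf 1^\top,LS+q_0\mathbf 1^\top)$.

\begin{definition}
A template $g$ \emph{controls} $g'$ with exponent $C\ge1$ if, for all small $\tau>0$, the template $g'$ is uniformly within $O(\tau)$ of a signed mixture of pullbacks of $g$ with total absolute weight $O(\tau^{1-C})$.
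\end{definition}

Taking $\tau=\eps^{1/C}$ gives, with constants independent of $d$ and $T$,
\begin{equation}\label{eq:control}
\oigap_T(g)\le\eps T\quad\Longrightarrow\quad\oigap_T(g')\le O(\eps^{1/C})\,T.
\end{equation}
We use the following basic templates, with all variables in $[-1,1]$ and with $q$ scalar in the last:
\[
\Grad_r=\nabla(q_1\cdots q_r),\qquad \Rot=(q_2,-q_1),\qquad \Feat_r=u_1\cdots u_r.
\]

\begin{proposition}\label{prop:cases}
If $g$ is neither a polynomial nor a gradient, then at least one of the following holds.
\begin{enumerate}
\item[(A)] $g$ controls $\Feat_r$ for every $r\ge1$.
\item[(B)] $g$ controls $\Feat_1$, and it controls $\Grad_r$ for every $r\ge1$.
\item[(C)] $g$ controls $\Rot$, and it controls $\Grad_r$ for every $r\ge1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Derivatives of $g$ are understood as distributions on the interior of its domain. Suppose a linear combination of derivatives of $g$ is nonzero. Then it is nonzero at some interior point $(u_0,q_0)$ for a sufficiently fine mollification $\bar g$ of $g$. Pullbacks of $\bar g$ by maps with image near this point are averages of pullbacks of $g$. We may therefore use Taylor expansions of $\bar g$. We also use the polarization identity
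\begin{equation}\label{eq:polar}
z_1\cdots z_r=\frac{r^r}{r!}\,\E_{\sigma\in\{\pm1\}^r}\Big[\sigma_1\cdots\sigma_r\Big(\frac1r\sum_i\sigma_iz_i\Big)^r\Big].
\end{equation}

\emph{Step 1: if $\nabla_u^rg\ne0$, then $g$ controls $\Feat_r$.}
Choose a direction $V$ and a coordinate $j$ with $b=(V^\top\nabla_u)^r\bar g_j(u_0,q_0)\ne0$. For scalar $u,q$ and $i=0,\dots,r$, the function $\tau\bar g_j(u_0+i\tau uV,\,q_0+\tau qe_j)$ is a pullback. Its $r$-th finite difference in $i$ is $\tau^{r+1}(bu^r+O(\tau))$. So $g$ controls $u^r$, and by \eqref{eq:polar} it controls $\Feat_r$.

\emph{Step 2: if $\nabla_q^{r+1}g\ne0$, then $g$ controls $\Grad_{r+1}$.}
For $L\in\R^m$, write $D_L=L^\top\nabla_q$ and $g_L=L^\top g$. We claim that $D_L^rg_L\ne0$ for some $L$. This is clear for $r=0$. For $r\ge1$, suppose that $D_L^rg_L=0$ for all $L$. Differentiating with respect to $L$ in a direction $L'$ gives
\[
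rD_L^{r-1}D_{L'}g_L+D_L^rg_{L'}=0.
\]
Applying $D_L$ kills the first term. Hence $D_L^{r+1}g_{L'}=0$ for all $L$ and $L'$, contrary to the hypothesis.

We may thus choose $\gamma(t)=L^\top\bar g(u_0,q_0+tL)$ with $\gamma^{(r)}(0)\ne0$. For scalar $q$ and $i=1,\dots,r+1$, the function $\gamma(i\tau q)$ is $1/(i\tau)$ times a pullback. Its $r$-th difference in $i$ is $\tau^r(\gamma^{(r)}(0)q^r+O(\tau))$. So $g$ controls $q^r$. Taking gradients in \eqref{eq:polar}, with $r+1$ factors, writes $\Grad_{r+1}$ as a fixed combination of pullbacks of $q^r$.

\emph{Step 3: if $\partial_{q_i}g_j\ne\partial_{q_j}g_i$ for some $i,j$, then $g$ controls $\Rot$.}
Restrict the input and output of $\bar g(u_0,q_0+\cdot)$ to these two coordinates. The result is $v+Mq+O(\|q\|^2)$ with $M\ne M^\top$. For each of the eight $2\times2$ signed permutation matrices $R$, the pullback by $q\mapsto\tau Rq$ is
\[
\tau R^\top v+\tau^2R^\top MRq+O(\tau^3).
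\]
Sum these with signs $\det R$. The constant term and the symmetric part of $M$ cancel. What remains is $4\tau^2(M-M^\top)q+O(\tau^3)$, whose leading term is a nonzero multiple of $\tau^2\Rot$.

To conclude, if $\nabla_u^rg\ne0$ for all $r$, then (A) holds. Otherwise $\nabla_q^rg\ne0$ for all $r$, since $g$ is not a polynomial, and so $g$ controls every $\Grad_r$. If $g$ depends on $u$, then (B) holds. If it does not, then its curl is nonzero, because a curl-free field on a convex set is a gradient. This gives (C).
\end{proof}

\section{Hardness of the Basic Cases}\label{sec:hardness}

We now prove part 3 of Theorem~\ref{thm:main}. Suppose that a Learner runs in total time $d^c$, so that $T\le d^c$, and guarantees $\oigap_T(g)\le d^{-\alpha}T$. We may assume $\alpha\le1$. A standard amplification argument, given in Appendix~\ref{app:pseudo}, yields the following.

\begin{fact}\label{fact:xor}
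Under Assumption~\ref{ass:xor}, there is a $k$ depending only on $c$ with the following property. For every randomized polynomial-size circuit family with output in $[-1,1]$, the expected outputs on $n^{2c+1}$ planted samples and on $n^{2c+1}$ uniform samples differ by at most $n^{-2}$ for large $n$.
\end{fact}

Fix this $k$, and fix the case of Proposition~\ref{prop:cases} that applies to $g$. Let $C$ be a common exponent for the controlled basic templates with $r\le k+1$. Note that $C$ depends only on $g$ and $c$. All our instances have $n\le d\le n^2$, so $T\le n^{2c}$. Asymptotics are as $n\to\infty$, and $\tO$ hides powers of $\log n$.

\subsection{Cells and Gains}

We divide $[d]$ into a constant number $N$ of \emph{cells}. In each round, Nature selects one \emph{true symbol} in every cell. Let $Y_t\in\{0,1\}^d$ indicate these symbols. The outcome $y_t$ is the true symbol of an independent, uniformly random cell. Put $P_t=Np_t$. In expectation, $e_{y_t}-p_t$ may then be replaced by $(Y_t-P_t)/N$.

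A \emph{statistic} is a linear function $z(P)=w^\top P$ with $w\in[-1,1]^d$. Up to powers of $N$, the templates $\Grad_r$, $\Rot$ and $\Feat_r$ give the \emph{basic gains}
\[
\nabla(z_1\cdots z_r)(P)^\top(Y-P),\qquad z_2(P)z_1(Y)-z_1(P)z_2(Y),\qquad z_1(x)\cdots z_r(x)\,z_0(Y-P).
\]
Let $F$ be a combination of controlled basic gains, with $r\le k+1$ and total absolute weight $M$. By \eqref{eq:control}, every fixed sequence $(x_t,Y_t)$ satisfies
\begin{equation}\label{eq:budget}
\frac1T\sum_{t=1}^T\E\,F(x_t,Y_t,P_t)\le O(Mn^{-\alpha/C}).
\end{equation}
By averaging, the same bound holds when $F$ and the sequence are drawn jointly before the game. In each case we contradict this bound.

Call $P$ \emph{normalized} if it has mass one on each cell. Let $\bar P$ be obtained by rescaling each cell of $P$ to mass one, using the uniform distribution on cells of mass zero.

\begin{lemma}\label{lem:normalize}
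In cases (B) and (C), let $F$ have weight $M\ge1$. There is a combination $F^*$ of controlled basic gains, of weight $O(M^2)$, such that $F^*(x,Y,P)\ge F(x,Y,\bar P)-1/4$.
\end{lemma}

\begin{proof}
As a function of $P\in N\Delta^d$, the gain $F$ is $\Lambda$-Lipschitz in $\ell_1$ for some $\Lambda=O(M)$. Let $z_i(P)$ be the mass of cell $i$, and let $V=\frac12\sum_i(z_i-1)^2$. Put $\rho=\|P-\bar P\|_1=\sum_i|z_i(P)-1|$. Since $z_i(Y)=1$,
\[
-\nabla V(P)^\top(Y-P)=\sum_i(z_i(P)-1)^2\ge\rho^2/N.
\]
Take $F^*=F-N\Lambda^2\nabla V(P)^\top(Y-P)$, and use $\Lambda^2\rho^2-\Lambda\rho\ge-1/4$.
\end{proof}

The next lemma lets a gradient test read symbols from the forecast.

\begin{lemma}\label{lem:gate}
Let $P$ be normalized, and let $\tchi=z_1\cdots z_k$, where each statistic $z_r$ is supported on one cell. Let $\err$ be the sum, over these $k$ cells, of the mass that $P$ puts off the true symbol. For every statistic $z$,
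\[
\nabla(\tchi z)(P)^\top(Y-P)\ge\tchi(Y)\,z(Y-P)-2\,\err\cdot\big(|z(Y)|+2|z(P)|\big).
\]
\end{lemma}

\begin{proof}
The left side equals $\tchi(P)z(Y-P)+z(P)\nabla\tchi(P)^\top(Y-P)$. All $z_r(P)$ and $z_r(Y)$ lie in $[-1,1]$, and $\sum_r|z_r(Y-P)|\le2\,\err$. Hence both $|\tchi(Y)-\tchi(P)|$ and $|\nabla\tchi(P)^\top(Y-P)|$ are at most $2\,\err$.
\end{proof}

\subsection{Tests with Features: Cases (A) and (B)}

Draw a uniform key $W$ and one planted sample $(a_t,b_t)$ per round. Use $k$ cells of size $n$ whose true symbols are the entries of $a_t$, and a last cell $\{\pm1\}$ whose true symbol is $b_t$. Let $x_t$ be uniform on the true symbols of the first $k$ cells.

For $r\le k$, let $z_r$ have coefficients $w_r$ on cell $r$ and zero elsewhere. Let $z_0$ be the mass on $+1$ minus the mass on $-1$ in the last cell. The noise in $b_t$ is independent of $P_t$, $a_t$ and $W$, so
\begin{equation}\label{eq:onelevel}
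\E\big[\chi_W(a_t)(b_t-z_0(P_t))\big]=\tfrac12-2\,\E[b_tz_0(P_t)]=\tfrac12-o(1).
\end{equation}
The last step uses Fact~\ref{fact:xor}, since $\E[b_tz_0(P_t)]=0$ for uniform samples. The same calculation applies to $\bar P_t$.

In case (A), the gain $k^kz_1(x)\cdots z_k(x)z_0(Y-P)$ has constant weight and equals the quantity averaged in \eqref{eq:onelevel}. This contradicts \eqref{eq:budget}.

In case (B), take
\[
F=\nabla(z_1\cdots z_kz_0)(P)^\top(Y-P)+6k\,x^\top(Y-P).
\]
This has constant weight, because $x^\top(Y-P)$ is the average of $(w^\top x)\,w^\top(Y-P)$ over $w\in\{\pm1\}^d$. For normalized $P$, we have $kx^\top(Y-P)=\err$. Lemma~\ref{lem:gate} therefore gives $F(x_t,Y_t,\bar P_t)\ge\chi_W(a_t)(b_t-z_0(\bar P_t))$. By Lemma~\ref{lem:normalize} and \eqref{eq:onelevel}, $F^*$ has constant weight and expectation at least $1/4-o(1)$. This again contradicts \eqref{eq:budget}.

\subsection{Tests without Features: Case (C)}

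Let $n=2^\lambda$ with $\lambda\ge2$, and identify $[n]$ with $\{\pm1\}^\lambda$. Set
\[
\delta=\frac{\alpha}{5C},\qquad K=\lceil n^\delta\rceil,\qquad D=\lceil2c/\delta\rceil.
\]
The depth $D$ is a constant, and neither $k$ nor $C$ depends on it.

\paragraph{The Outcome Sequence.}
Give each node $v$ of the complete $K$-ary tree of depth $D$ a label $a(v)=(a_1(v),\dots,a_k(v))\in[n]^k$, as follows. The root's label is uniform. Draw an independent uniform key $W_\iota$ for every
\[
\iota=(j,\ell,i,\beta)\in[D]\times[k]\times[K]\times[\lambda].
\]
If $v$ has depth $j-1$ and $vi$ is its $i$-th child, then bit $\beta$ of $a_\ell(vi)$ is $\chi_{W_\iota}(a(v))$ times an independent sign of mean $1/2$.

There are $N=Dk$ cells, indexed by $(j,\ell)$, and each is a copy of $[K]\times[n]$. So $d=DkKn\le n^2$ for large $n$, and $T\le K^D$. Round $t$ corresponds to the $t$-th leaf from the left. If its path is $v_0,\dots,v_D$ with $v_j=v_{j-1}i_j$, then the true symbol of cell $(j,\ell)$ is $(i_j,a_\ell(v_j))$. The features are constant.

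Write $\E_0$ for expectation when all labels are replaced by independent uniform ones. The next lemma, proved in Appendix~\ref{app:pseudo}, has two parts. The Learner cannot notice this replacement, and the keys keep their advantage in predicting each bit whatever the Learner does.

\begin{lemma}\label{lem:pseudo}
Let $Z$ be a bounded function of the labels, computed by a randomized polynomial-size circuit. Let $v$ have depth $j-1$, let $\iota=(j,\ell,i,\beta)$, and let $b$ be bit $\beta$ of $a_\ell(vi)$. Then
\[
\E Z=\E_0Z\pm\tO(K/n^2),\qquad \E[\chi_{W_\iota}(a(v))Z]=\tfrac12\E_0[bZ]\pm\tO(K/n^2).
\]
\end{lemma}

\paragraph{The Test.}
Write $P_{j,\ell}(i,a)$ for the coordinates of $P$. For $\iota=(j,\ell,i,\beta)$ and $W_\iota=(w_1,\dots,w_k)$, define
\[
\pi_{j,\ell,i}(P)=\sum_aP_{j,\ell}(i,a),\qquad
z_\iota(P)=\sum_aa_\beta P_{j,\ell}(i,a),\qquad
\tchi_\iota(P)=\prod_{r=1}^k\sum_{i',a}w_r(a)P_{j-1,r}(i',a).
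\]
When $j=1$, let $\tchi_\iota$ instead be the constant $\chi_{W_\iota}(a(v_0))$. In either case, $\tchi_\iota(Y_t)=\chi_{W_\iota}(a(v_{j-1}))$. The gain at level $j$ is $F_j=2H_j+R_j$, where
\begin{align*}
H_j&=\sum_{\ell,i,\beta}\nabla(\tchi_\iota z_\iota)(P)^\top(Y-P),\\
R_j&=\sum_\ell\sum_{i'<i}\big(\pi_{j,\ell,i'}(P)\,\pi_{j,\ell,i}(Y)-\pi_{j,\ell,i}(P)\,\pi_{j,\ell,i'}(Y)\big).
\end{align*}
This is a combination of gradient and rotation gains of weight $\tO(K^2)$.

\paragraph{Analysis.}
Fix a round $t$, and evaluate all gains at $Y=Y_t$ and $P=\bar P_t$. Both can be computed from the labels in polynomial time by simulating the Learner. Let $\err_j$ be the total mass that $P$ puts off the true symbols in the $k$ cells of level $j$, and let $\err_0=0$.

\begin{lemma}\label{lem:level}
For every $j\in[D]$,
\[
\E F_j\ge\E\,\err_j-12k\lambda\,\E\,\err_{j-1}-\tO(K^2/n^2).
\]
\end{lemma}

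\begin{proof}
Write $v=v_{j-1}$ and split $\err_j=\mathrm{past}+\mathrm{future}+\mathrm{wrong}$. These terms count the mass on symbols $(i,a)$ with $i<i_j$, with $i>i_j$, and with $i=i_j$ but an incorrect $a$, respectively. Directly from the definition,
\begin{equation}\label{eq:rot}
R_j=\mathrm{past}-\mathrm{future}.
\end{equation}
At level $j$, both $\sum_\iota|z_\iota(Y)|$ and $\sum_\iota|z_\iota(P)|$ are at most $k\lambda$. Lemma~\ref{lem:gate} gives
\begin{equation}\label{eq:grad}
H_j\ge\Gamma-6k\lambda\,\err_{j-1},\qquad\text{where }\Gamma=\sum_{\ell,i,\beta}\chi_{W_\iota}(a(v))\,z_\iota(Y-P).
\end{equation}
For $j=1$ this holds with equality. Apply the second part of Lemma~\ref{lem:pseudo} to each of the $kK\lambda$ terms of $\Gamma$. Since each cell has mass one,
\[
2\,\E\Gamma=\E_0\sum_\ell\sum_{i,a}P_{j,\ell}(i,a)\big(\lambda-a^\top a_\ell(vi)\big)\pm\tO(K^2/n^2).
\]
The factor $\lambda-a^\top a_\ell(vi)$ is nonnegative, and it is at least $2$ when $a\ne a_\ell(vi)$. For $i>i_j$, the node $vi$ has not been visited. Under $\E_0$ its label is independent of $P$, so the factor has conditional mean $\lambda\ge2$. The first part of Lemma~\ref{lem:pseudo} lets us return from $\E_0$ to $\E$, and we obtain
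\[
2\,\E\Gamma\ge2\,\E[\mathrm{future}+\mathrm{wrong}]-\tO(K^2/n^2).
\]
Combining this with \eqref{eq:rot} and \eqref{eq:grad} proves the lemma.
\end{proof}

Now let $F=\sum_{j=1}^D(12k\lambda)^{D-j}F_j$. Since $D$ is constant, $F$ has weight $\tO(K^2)$. The bounds of Lemma~\ref{lem:level} telescope to
\[
\E F\ge\E\,\err_D-o(1).
\]
The leaf $v_D$ is first visited in round $t$, so $\E_0\,\err_D\ge k(1-1/n)$. By Lemma~\ref{lem:pseudo}, $\E F\ge1/2$ in every round when $n$ is large. Lemma~\ref{lem:normalize} then gives a gain $F^*$ of weight $\tO(K^4)$ whose expectation on the actual forecasts is at least $1/4$ in every round. But \eqref{eq:budget} bounds its average by
\[
\tO(K^4n^{-\alpha/C})=\tO(n^{4\delta-5\delta})=o(1).
\]
This contradiction completes the proof of Theorem~\ref{thm:main}. \qed

\medskip
For a given $c$, the argument used only $\Rot$ and $\Grad_r$ with $r\le k+1$, and these are polynomials. So the exponent of $d$ needed to pass polynomial tests must grow with their degree, even without features.

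\section{Gradient and Linear Tests Are Incompatible}\label{sec:incompatible}

When gradient tests may be arbitrarily complex, no cryptography is needed. One such test keeps the forecasts near the convex hull of all the outcomes. Random signs then keep them away from future outcomes, and a rotation detects the resulting lag.

\begin{proof}[Proof of Theorem~\ref{thm:incompatible}]
Identify the rounds with the first $T$ leaves of a binary tree of depth $D=\lceil\log_2T\rceil$. Fix a unit vector $u_v\in\R^r$ for each non-root node, such that
\[
|u_v^\top u_{v'}|\le\frac1{8(D+1)^2}\qquad\text{for }v\ne v'.
\]
By Hoeffding's inequality and a union bound, normalized random sign vectors achieve this with $r=O(D^5)$. Also draw an independent uniform sign $\sigma_v$ for each node.

Let $\mathcal A_t$ be the set of non-root nodes on the path to leaf $t$. Let $\mathcal B_t$ consist of $t$ and the right siblings of the nodes in $\mathcal A_t$. The subtrees rooted in $\mathcal B_t$ partition the leaves $s\ge t$, so $|\mathcal A_s\cap\mathcal B_t|=\mathbf 1\{s\ge t\}$. Define
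\[
A_t=\sum_{v\in\mathcal A_t}u_v,\qquad B_t=\sum_{v\in\mathcal B_t}u_v,\qquad
A'_t=\sum_{v\in\mathcal A_t}\sigma_vu_v,\qquad B'_t=\sum_{v\in\mathcal B_t}\sigma_vu_v.
\]
Each sum has at most $D+1$ terms. Hence each has squared norm at most $D+2$, and both $A_s^\top B_t$ and $A_s'^\top B'_t$ are within $1/8$ of $\mathbf 1\{s\ge t\}$.

Let $R^2=3(D+2)$ and $\kappa=1/(2R^2)$. Using $3r$ coordinates and padding with zeros, set
\[
y_t=(A_t,B_t,A'_t)/R,\qquad J(p^{(1)},p^{(2)},p^{(3)})=(p^{(2)},-p^{(1)},0).
\]
The outcomes lie in the unit ball. Let $\cK$ be their convex hull, and consider the linear function
\[
\Lambda_t(p)=(Jp)^\top y_t+\tfrac2R\,B_t'^\top p^{(3)}.
\]
For every $s$,
\[
R^2\Lambda_t(y_s)=B_s^\top A_t-A_s^\top B_t+2A_s'^\top B'_t\ge\mathbf 1\{t\ge s\}+\mathbf 1\{s\ge t\}-\tfrac12\ge\tfrac12.
\]
So $\Lambda_t\ge\kappa$ on $\cK$. As $\Lambda_t$ is $3$-Lipschitz, $\Lambda_t(p)\ge\kappa-3\,\dist(p,\cK)$ for all $p$. The signs in $B'_t$ do not occur in $y_1,\dots,y_{t-1}$, so $\E[B_t'^\top p_t^{(3)}]=0$. Also $(Jp)^\top p=0$. In every round, therefore,
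\begin{equation}\label{eq:hull}
\E\big[(Jp_t)^\top(y_t-p_t)\big]+3\,\E\,\dist(p_t,\cK)\ge\kappa.
\end{equation}

Let $\Pi$ be the projection onto $\cK$, and let $G$ be the Moreau envelope of $\dist(\cdot,\cK)$ with parameter $\kappa/6$. Then
\[
\nabla G(p)=\frac{p-\Pi p}{\max\{\kappa/6,\dist(p,\cK)\}}.
\]
The function $G$ is convex, $1$-Lipschitz and $(6/\kappa)$-smooth. For $y\in\cK$ we have $(\Pi p-p)^\top(y-p)\ge\dist(p,\cK)^2$, and hence
\[
-\nabla G(p)^\top(y-p)\ge\dist(p,\cK)-\kappa/6.
\]
With \eqref{eq:hull}, this gives $\E[(Jp_t-3\nabla G(p_t))^\top(y_t-p_t)]\ge\kappa/2$. For some choice of signs, one of the two fields thus has gap at least $\kappa T/8=T/(48(D+2))$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:regret}]
Fix signs for which \eqref{eq:hull} holds on average over $t$. Replacing $p$ by $\Pi p$ lowers the loss by at least $\frac12\dist(p,\cK)^2$. If the average expected distance is at least $\kappa/6$, Jensen's inequality gives regret at least $\kappa^2T/72$ against $\Pi$.

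Otherwise, the average of $\E[(Jp_t)^\top y_t]$ is at least $\kappa/2$. The rotation $e^{\theta J}=I+(\sin\theta)J+(1-\cos\theta)J^2$ preserves norms, so it lowers the loss by at least $(\sin\theta)(Jp)^\top y-\theta^2/2$. Taking $\theta=\kappa/4$ gives regret at least $\kappa^2T/16$.
\end{proof}

\appendix

\section{Pseudorandomness of the Outcome Sequence}\label{app:pseudo}

\subsection{Proof of Fact~\ref{fact:xor}}

Take $k$ from Assumption~\ref{ass:xor} for $n^{2c+6}$ samples. Suppose that some circuit family has a difference greater than $n^{-2}$ for infinitely many $n$. Split the samples into $n^5$ batches. For each batch, draw a fresh uniform key $W'$ and replace each sample $(a,b)$ by $(a,b\chi_{W'}(a))$.

Uniform samples stay uniform. Planted batches become independent planted batches with independent uniform keys. By Hoeffding's inequality, the average output over the batches is within $n^{-2}/2$ of its mean with probability $1-o(1)$. Thresholding this average distinguishes the two cases with advantage $1-o(1)$. Fixing the best coins gives a circuit family that contradicts the assumption. \qed

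\subsection{Proof of Lemma~\ref{lem:pseudo}}

Order the $DkK\lambda=\tO(K)$ keys by increasing depth. One key at a time, replace all the bits it generates by independent uniform bits. When a key of level $j$ is replaced, all labels of depth at most $j-1$ are already independent and uniform.

The labels of depth $j-1$, paired with the bits generated by this key, are therefore $K^{D-1}\le n^{2c+1}$ samples. They are planted before the replacement and uniform after it. A polynomial-size circuit can generate the rest of the tree from these samples by drawing the other keys itself. By Fact~\ref{fact:xor}, each replacement changes the expectation of $Z$ by $O(n^{-2})$. This proves the first claim.

For the second claim, write $\chi=\chi_{W_\iota}(a(v))$. In the real experiment, $b$ takes each of its two values with conditional probability $(1+\chi b/2)/2$. Let $\E'$ refer to the experiment in which this one bit is uniform and its descendants are generated from it as usual. Changing measure gives
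\[
\E[\chi Z]=\E'[\chi(1+\chi b/2)Z]=\E'[(\chi+b/2)Z].
\]
Extend this experiment by a bit $b'=\chi\xi'$, where $\xi'$ is an independent sign of mean $1/2$. Then
\[
\E[\chi Z]=\E'[(2b'+b/2)Z].
\]
The last expression is an efficiently computable function of the labels and $b'$, and it no longer uses the keys. Repeat the hybrid argument, with $(a(v),b')$ serving as the sample of key $W_\iota$ at $v$. At a cost of $\tO(K/n^2)$, the labels and $b'$ become independent and uniform. The term containing $b'$ then has mean zero, which leaves $\frac12\E_0[bZ]$. \qed

\end{document}
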